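# STOCHASTIC CONVEX OPTIMIZATION WITH ITERATE-DEPENDENT NOISE: THE POWER OF DETOURS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study convex minimization over a ball in $\mathbb R^d$ when the second moment of the stochastic gradient is bounded by an arbitrary continuous, positive function of the query point, scalar or matrix valued. Such a *noise landscape* defines a Riemannian metric. We show that a single quantity $V$, which compares geodesic and Euclidean distances on line segments, determines the query complexity in every fixed dimension. If the landscape is known, $O(d^{16}V^2/\varepsilon^2)$ queries suffice for every accuracy $\varepsilon\le V$, and $\Omega(V^2/\varepsilon^2)$ are necessary once $\varepsilon$ is below a landscape-dependent threshold. Our method measures slopes in noisy regions by integrating gradients along quiet detours. It can beat SGD, RMSProp and Adam by an arbitrarily large factor, whatever their stepsizes. For regular scalar landscapes in sufficiently high dimension and at small $\varepsilon$, detours stop helping, and we determine the complexity up to universal constants by a different formula. Finally, under regularity and a fourth-moment bound, an unknown scalar landscape costs only an additive term independent of $\varepsilon$. This term must be exponential in $d$.

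## 1 INTRODUCTION

The classical theory of stochastic gradient methods describes the noise by one number. If stochastic gradients have second moment at most $M^2$ on a ball of radius $R$, then minimizing a convex function to accuracy $\varepsilon$ takes $\Theta(M^2R^2/\varepsilon^2)$ queries, and SGD is optimal (Nemirovsky and Yudin, 1983).

Zhang et al. (2020) observed that the noise in neural network training changes by orders of magnitude during a run. They modelled it by a sequence $m_k$ fixed in advance, and proved that a variant of RMSProp can then be polynomially faster than constant-step SGD. For a fixed training set, however, the noise changes because the iterate moves. They closed by asking what happens when the second moment is a function $m(x)$ of the iterate, and suggested that this is the more fundamental question.

We answer it for convex problems. The answer has a different form from theirs, because an algorithm chooses where it queries. Our main message is the following.

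*In fixed dimension, the cost of iterate-dependent noise is set by shortest paths in the metric that the noise defines.*

**Contributions.** We attach a number $V$ to every continuous noise landscape. We prove that every algorithm needs $\Omega(V^2/\varepsilon^2)$ queries for small $\varepsilon$ (Theorem 2), and that $O(d^{16}V^2/\varepsilon^2)$ queries suffice when the landscape is known (Theorem 3). The implied constants are universal, and no logarithm of $1/\varepsilon$ or of the noise ratio is lost. The upper bound also adapts to the sublevel sets of the objective. For regular scalar landscapes, we then find the complexity in high dimension (Theorem 6) and bound the price of estimating the moments (Theorem 7). Theorem 8 treats the variance oracle. All bounds count queries; we make no claim about running time.

## 2 Motivating observation: noise attached to a place can be avoided

Suppose the noise is very large along a line and small a short distance away. We want to know which way $f$ slopes along the line. Averaging gradients on the line is expensive. But $f(y)-f(x)$ is the integral of the gradient along *any* path from $x$ to $y$. We can step off the line, travel through the quiet region, and step back. Only two short pieces of this path are noisy.

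Existing models do not capture this effect. One line of work prescribes how the noise grows with the gradient norm, the suboptimality or a distance (Bottou et al., 2018; Ilandarideva et al., 2023; Fazla et al., 2026). Another obtains instance-optimal bounds from the noise at the minimizer (Duchi and Ruan, 2021; Jiang and Pananjady, 2026).

Closest to our model are relative continuity (Lu, 2019) and Riemann–Lipschitz continuity (Antonakopoulos et al., 2020). These papers bound gradients in a position-dependent way and prove $O(1/\sqrt T)$ rates for mirror descent with a compatible regularizer. To our knowledge, the optimal complexity for a given, arbitrary metric has not been determined.

Throughout, $X=\{x\in\mathbb R^d:\|x\|\le R\}$, $f:X\to\mathbb R$ is convex, $x^*$ is a minimizer and $f^*=f(x^*)$. The letter $C$ denotes universal constants.

**Definition 1 (iterate-dependent noise oracle).** *A landscape is a continuous map $\Sigma$ from $X$ to the positive definite matrices. Write*
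$$\|v\|_x^2=v^\top\Sigma(x)v,\qquad \|p\|_{x,*}^2=p^\top\Sigma(x)^{-1}p.$$
*A query at $x\in X$ returns a fresh random vector $g$, whose law depends only on $x$, such that*
$$\mathbb E[g]=f'(x)\in\partial f(x),\qquad \mathbb E\|g\|_{x,*}^2\le 1. \tag{1}$$
*The landscape is scalar if $\Sigma(x)=m(x)^2I$. In that case (1) reads $\mathbb E\|g\|^2\le m(x)^2$.*

Let $T(\varepsilon)$ be the least number of queries with which a randomized algorithm that knows $\Sigma$ finds $\hat x\in X$ with $f(\hat x)-f^*\le\varepsilon$. It must succeed with probability at least $3/4$ for every $f$ and oracle satisfying (1).

## 3 The geometry of a noise landscape

The *noise length* of a polygonal path $\gamma$ is $\int\|\gamma'(\tau)\|_{\gamma(\tau)}\,d\tau$. Let $\operatorname{dist}(x,y)$ be the infimum of the noise lengths of polygonal paths in $X$ from $x$ to $y$.

**Definition 2 (geodesic modulus).** *For a segment $S\subset X$ of Euclidean length $|S|>0$, and a convex set $K\subset X$, let*
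$$w(S)=|S|\cdot\inf_{x\ne y\in S}\frac{\operatorname{dist}(x,y)}{\|x-y\|},\qquad V(K)=\sup_{S\subset K}w(S),\qquad V=V(X).$$

The paths may leave $S$ and $K$. These quantities are invariant under affine changes of coordinates. The number $w(S)$ is the noise level of the cheapest secant measurement on $S$.

**Lemma 1.** *Let $S=[x,x+v]\subset X$, $\alpha>0$ and $0<\delta\le1/2$. There are $0\le t<t'\le1$, not depending on $f$, such that*
$$\frac{f(x+t'v)-f(x+tv)}{t'-t}$$
*can be estimated within $\alpha$, with probability $1-\delta$, from $C(1+w(S)^2/\alpha^2)\ln(1/\delta)$ queries. Moreover, $\langle f'(x),v\rangle\le V$.*

The estimator is path sampling, whose connection with geodesics is due to Gelman and Meng (1998). Our first theorem says that no algorithm can avoid paying for the hardest segment.

**Theorem 2.** *For every landscape there is $\varepsilon_0>0$ such that*
$$T(\varepsilon)\ge\Big(\frac{V}{144\,\varepsilon}\Big)^2\qquad\text{for all }0<\varepsilon\le\varepsilon_0.$$

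The proof is a two-point argument, in the tradition of Donoho and Liu (1991) and Zhu et al. (2016). The difficulty is that the two objectives must be convex and hard to distinguish at every point, including the quietest ones. The objectives we construct are twice differentiable with Hessians of size $O(\varepsilon)$, so assuming smoothness does not remove the bound.

Some threshold $\varepsilon_0$ is necessary. If $m\le G$ on the boundary of $X$, then every admissible $f$ is $G$-Lipschitz, and $T(GR)=0$ however large $V$ is.

The following scalar examples show what $V$ measures. The estimates in Examples 2 and 3 are proved in Appendix D.

**Example 1 (one dimension).** For $d=1$, $w(S)=|S|\min_S m$. Thus $V$ is the area of the largest rectangle under the graph of $m$.

**Example 2 (a ridge).** Let $d\ge2$, $\rho\le R$ and $G\le m\le M$. Suppose $m=M$ on the first coordinate axis, and $m=G$ at distance at least $\rho$ from it. Then $V\le6(GR+M\rho)$.

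**Example 3 (webs and islands).** Let $d\ge2$, $b\sqrt d\le R$ and $G\le m\le M$.

- If $m=G$ on the edges of a translate of the grid $b\mathbb Z^d$, then $V\le2\sqrt d\,(GR+2Mb)$.
- If $m=M$ outside the balls of radius $b/8$ around the points of $b\mathbb Z^d$, then $V\ge MR$.

So a connected quiet set of arbitrarily small volume can remove most of the cost of the noise. Disconnected quiet islands covering a fixed fraction of the domain may leave it unchanged.

## 4 An optimal method in fixed dimension: cutting planes with detours

Lemma 1 gives weak information. It returns one secant slope per segment, at a position chosen by the landscape. It supplies neither gradients nor comparisons of function values at prescribed points.

Convexity makes up the difference. Secants on the two sides of a point bracket its partial derivative, and at a random point the bracket is usually narrow. Lee et al. (2018) use random points in a similar way to extract subgradients from function values. We feed the brackets to a shallow-cut ellipsoid method. As in Agarwal et al. (2013), we raise the precision only until a cut becomes possible.

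We use the following fact (Grötschel et al., 1988, Section 3.3). For $n\ne0$, the set
$$\{z:\|z\|\le1,\ \langle n,z\rangle\le\|n\|/(2d)\}$$
lies in an explicit ellipsoid whose volume is at most $e^{-1/(20d)}$ times that of the unit ball. To *cut with normal $n$* is to pass to this ellipsoid.

The parameters are
$$a=\frac1{8d^{3/2}},\quad \theta=\frac1{160d^{3/2}},\quad r=\frac{a\theta}{16d},\quad r_j=\frac r{(j+1)^3},$$
$$\varepsilon_j=2^j\varepsilon,\quad \Delta_j=\frac{\varepsilon_j}{3\sqrt d},\quad J=\Big\lceil\log_2\frac{24d^2V}{\varepsilon}\Big\rceil .$$
The failure probabilities $\delta_j$ depend only on $d$ and $j$, and are given in (7).

**Algorithm 1** Detour method $(\Sigma,\varepsilon)$

Start with the ellipsoid $E=X$ and repeat the following steps.

1. Choose affine coordinates in which $E$ is the unit ball.
2. If a vertex of $[-3a,3a]^d$ lies outside $X$, cut with the outer normal of a hyperplane separating it from $X$, and go to step 1.
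3. Begin a *trial*: draw $y$ uniformly from $[-a,a]^d$.
4. For each *stage* $s=J,J-1,\dots,0$:
   - (a) For each $v\in\{\pm e_1,\dots,\pm e_d\}$, run through the *levels* $j=J,J-1,\dots,s$. At level $j$, apply Lemma 1 to the segment
   $$\{y+tv:\ r_s+\dots+r_j\le t\le r_s+\dots+r_{j+1}\}.$$
   Set $\hat U(v)$ to the resulting estimate of a secant slope in $t$, with accuracy $\theta\Delta_j$ and confidence $1-\delta_j$. If $\hat U(v)>2\Delta_j$, abandon the trial and go to step 1.
   - (b) If $\hat U(e_i)+\hat U(-e_i)>4\theta\Delta_s$ for some $i$, abandon the trial and go to step 1.
   - (c) Let $\hat g=(\hat U(e_i))_{i\le d}$. If $\|\hat g\|_\infty>\Delta_s/4$, cut with normal $\hat g$ and go to step 1.
5. Return $y$.

**Theorem 3.** *Fix a landscape, an instance satisfying (1), and $0<\varepsilon\le V$. Let $X_j=\{x\in X:f(x)-f^*\le\varepsilon_j\}$. With probability at least $9/10$, Algorithm 1 returns an $\varepsilon$-optimal point after at most*
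$$Cd^4(J+1)^4+Cd^{16}\sum_{j=0}^J(j+1)^9\,\frac{V(X_j)^2}{\varepsilon_j^2} \tag{2}$$
*queries. In particular, $T(\varepsilon)\le Cd^{16}V^2/\varepsilon^2$.*

**Corollary 4.** *For every landscape,*
$$\frac{V^2}{144^2}\le\liminf_{\varepsilon\to0}\varepsilon^2T(\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon^2T(\varepsilon)\le Cd^{16}V^2.$$

The proof of Theorem 3 uses only the consequence $\mathbb E[gg^\top]\preceq\Sigma(x)$ of (1). Corollary 4 therefore also holds if the oracle is defined by this weaker condition.

The absence of logarithms matters here. For a fixed landscape, a factor $\log(1/\varepsilon)$ would eventually cancel any gain over SGD. We avoid it by showing that a precise measurement is made only after the algorithm has found a large, nearly optimal region inside $E$. From that moment few cuts remain.

### 4.1 Discussion of the convergence rate

The bound (2) discounts noise by the suboptimality at which it is met. A noisy region where $f-f^*\approx\Delta$ is charged at accuracy $\Delta$, up to powers of $\log(\Delta/\varepsilon)$. The algorithm needs no information about the sublevel sets. For instance, if $m\le M$ and $f$ is $\mu$-strongly convex, then $V(X_j)^2\le8M^2\varepsilon_j/\mu$, and the second term of (2) is $O(d^{16}M^2/(\mu\varepsilon))$.

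When noise depends on time, Zhang et al. obtain their gain by adapting the stepsize. Here stepsizes are not enough. Call a method *axis-preserving* if its queries stay on the first axis as long as all answers are parallel to it. Projected SGD, momentum, AdaGrad, RMSProp and Adam, started at the origin, have this property for every choice of stepsizes.

**Proposition 5.** *On the ridge of Example 2, with $\varepsilon\le GR/4$, every axis-preserving method needs at least $M^2R^2/(22\varepsilon^2)$ queries, even if it knows the landscape.*

| | Axis-preserving methods | Algorithm 1 |
|---|---|---|
| Error after $T$ queries | $\Omega(T^{-1/2})$ | $O(T^{-1/2-\alpha})$ |

Table 1: Worst-case error on the ridge, with $d\ge2$ fixed, $M=R=1$, $G=\rho=T^{-\alpha}$ and $0<\alpha\le1/2$.

The usual mirror descent guarantee does not capture this gain either. A regularizer whose Hessian dominates $\Sigma$ varies by at least $M^2R^2/2$ along the ridge.

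## 5 Extensions of Theorem 3

For $0<h\le R$, call a scalar landscape *$h$-regular* if $m(y)\le2m(x)$ whenever $\|x-y\|\le h$.

**High dimension.** When $d$ is large, the geodesic modulus gives way to
$$W=\max_{x\in X}\ m(x)\sqrt{R^2-\|x\|^2}.$$

**Theorem 6.** *Let $m$ be a scalar landscape with $m\ge G>0$.*

*(a) In every dimension, an algorithm that knows only $W$ and $R$ has expected error at most $4W/\sqrt T$ after $T$ queries.*

*(b) Suppose $m\ge M\ge G$ at all points of $X$ within distance $\rho$ of some $c\in X$. Let $\rho\le D\le\sqrt{R^2-\|c\|^2}$. If $\varepsilon\le G\rho/16$ and $d\ge1+64(D/\rho)^2\ln(MD/\varepsilon)$, then $T(\varepsilon)\ge M^2D^2/(64\varepsilon^2)$.*

*(c) If $m$ is $h$-regular, $\varepsilon\le Gh/32$ and $d\ge1+256(R/h)^2\ln(W/\varepsilon)$, then*
$$\frac{W^2}{256\,\varepsilon^2}\le T(\varepsilon)\le\Big\lceil\frac{256\,W^2}{\varepsilon^2}\Big\rceil .$$

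In this regime, one small noisy ball at the center of $X$ is as costly as the same noise everywhere. The objective can hide the direction of its minimizer inside that ball.

Part (b) also shows that Theorem 3 needs a power of $d$. Take $m=M$ on the central ball of radius $\rho$, $m=G=M\rho/R$ outside radius $2\rho$, and intermediate values between. Then $V\le6M\rho$. Choose $D=R$, $\varepsilon=G\rho/16$, and $(R/\rho)^2$ a small multiple of $d/\ln d$. For large $d$ this gives $T(\varepsilon)=\Omega\big((d/\ln d)\,V^2/\varepsilon^2\big)$.

**Unknown landscapes.** Moment estimation recovers the rate of Theorem 3, but it has to explore the domain.

**Theorem 7.** *Suppose $m(x)^2=\mathbb E\|g\|^2$ defines an $h$-regular landscape, and $\mathbb E\|g\|^4\le\kappa\,m(x)^4$. The algorithm knows $h$ and $\kappa$, but not $m$.*

*(a) For $\varepsilon\le V$, some algorithm returns an $\varepsilon$-optimal point, with probability at least $3/4$, within*
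$$C\kappa d\,(5R/h)^d\ln(5R/h)+Cd^{16}V^2/\varepsilon^2$$
*queries.*

*(b) Let $d\ge2$, $M\ge dG$ and $\varepsilon\le GR/4$. There is a family of such instances, with $\kappa=3$ and $V\le6\sqrt d\,GR$, on which success with probability $3/4$ requires at least*
$$\min\Big\{\frac{M^2R^2}{88\,\varepsilon^2},\ \frac1{8d}\Big(\frac{GR}{2Mh\log_2(M/G)}\Big)^{d-1}\Big\}$$
*queries in the worst case.*

Fix $d$ and a sufficiently large ratio $M/G$, and choose $\varepsilon$ to balance the two terms in (b). This shows that an additive cost of order $(R/h)^{d-1}$ cannot be avoided in (a).

**The variance oracle.** For small $\varepsilon$, it is enough that the landscape describe the centered noise.

**Theorem 8.** *Fix $B>0$. Replace the moment bound in (1) by $\mathbb E\|g-f'(x)\|_{x,*}^2\le1$ and $\|f'(x)\|\le B$. Then Corollary 4 still holds, with constants independent of $B$.*

## 6 Conclusions

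For convex problems with a known continuous noise landscape, the geodesic modulus determines the complexity as $\varepsilon\to0$, up to a factor polynomial in the dimension. For regular scalar landscapes in high dimension, a weighted maximum of the noise determines it up to a constant. Neither quantity is an average of noise levels, unlike the bounds for time-dependent noise.

We have not optimized the exponent $16$, and the transition between the two regimes remains open. So does the nonconvex case, where detours still measure differences of function values but secants no longer bracket derivatives.

## A Key lemma

*Proof of Lemma 1.* By (1), $f'$ is bounded, so $f$ is Lipschitz. Along a segment with direction $v$, $\langle f',v\rangle$ is a subgradient of the restriction of $f$, and equals its derivative almost everywhere. Hence $\int\langle f'(\gamma),\gamma'\rangle$ is the increment of $f$ along any polygonal path $\gamma$ in $X$.

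By the definition of $w(S)$, there are $t<t'$ and a path $\gamma$ from $x+tv$ to $x+t'v$ of noise length $\Lambda\le(t'-t)(w(S)+\alpha)$. Draw $\tau$ with density $\|\gamma'(\tau)\|_{\gamma(\tau)}/\Lambda$, query $\gamma(\tau)$, and set
$$Y=\frac{\Lambda}{t'-t}\cdot\frac{\langle g,\gamma'(\tau)\rangle}{\|\gamma'(\tau)\|_{\gamma(\tau)}} .$$
Then $\mathbb EY$ is the required secant slope, and $\mathbb EY^2\le(w(S)+\alpha)^2$ by (1). By Chebyshev's inequality, the mean of $\lceil4(w(S)+\alpha)^2/\alpha^2\rceil$ copies is accurate with probability at least $3/4$. The median of $C\ln(1/\delta)$ such means is accurate with probability $1-\delta$.

Finally, convexity gives $\langle f'(x),v\rangle\le\mathbb EY\le w(S)+\alpha$. Let $\alpha\to0$. □

## B Proof of Theorem 2

We use a standard testing bound. Suppose two instances have no common $\varepsilon$-optimal point, and their answers have KL divergence at most $k$ at every point queried. If a $T$-query algorithm succeeds on both with probability at least $1/2+\pi$, its output laws differ by at least $2\pi$ in total variation. Pinsker's inequality and the chain rule give
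$$Tk\ge8\pi^2. \tag{3}$$

Fix a segment $S$ with $w(S)\ge V/2$. Let it have midpoint $c$, unit direction $e$ and length $2\ell$, and put $\lambda=w(S)/(2\ell)$. Write $x=c+ue+z$ with $z\perp e$.

**Lemma 9.** *There is a smooth function $\varphi$ on a neighborhood of $X$ with $\varphi=\lambda u$ on $S$ and $\|\nabla\varphi(x)\|_{x,*}\le3$ on $X$.*

*Proof.* We build a global function that is approximately correct on $S$ and a local one that is exactly correct. Then we join them.

*Global function.* By the definition of $\lambda$, the function $\lambda u$ is 1-Lipschitz on $S$ with respect to $\operatorname{dist}$. Its McShane (1934) extension
$$\varphi_1(x)=\inf_{y\in S}\{\lambda u(y)+\operatorname{dist}(x,y)\}$$
is 1-Lipschitz on $X$. Let $Y$ have a smooth density supported in $X/2$, and set $\varphi_2(x)=\mathbb E\varphi_1((1-t)x+tY)$. This is smooth near $X$, and converges uniformly to $\varphi_1$ as $t\to0$. Also
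$$|\langle\nabla\varphi_2(x),v\rangle|\le\sup\{\|v\|_y:\ y\in X,\ \|y-x\|\le2tR\}.$$
By uniform continuity of $\Sigma$, we have $\|\nabla\varphi_2(x)\|_{x,*}\le2$ on $X$ for all small $t$.

*Local function.* For $x\in S$, letting $y\to x$ in Definition 2 gives $\lambda\le\|e\|_x$. So the vector $p(x)=\lambda\Sigma(x)e/\|e\|_x^2$ satisfies $\langle p(x),e\rangle=\lambda$ and $\|p(x)\|_{x,*}\le1$. Approximate $p(c+ue)-\lambda e$ uniformly on $[-\ell,\ell]$ by a polynomial $q(u)$ with values in $e^\perp$. Put
$$\varphi_0(x)=\lambda u+\langle q(u),z\rangle .$$
On $S$ we have $\varphi_0=\lambda u$ and $\nabla\varphi_0=\lambda e+q(u)$. For a good enough approximation, $\|\nabla\varphi_0(x)\|_{x,*}\le2$ on $X\cap O$, for some open set $O\supset S$.

*Joining.* Take a smooth $\chi:\mathbb R^d\to[0,1]$ supported in $O$ and equal to 1 on $S$. Take a smooth $\omega:\mathbb R\to[-2,2]$ with $0\le\omega'\le1$ and $\omega(t)=t$ on $[-1,1]$. Choose $\zeta>0$ with $2\zeta\|\nabla\chi(x)\|_{x,*}\le1$ on $X$. Then choose $\varphi_2$ with $|\varphi_2-\varphi_1|\le\zeta$, and set
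$$\varphi=\varphi_2+\zeta\chi\cdot\omega\big((\varphi_0-\varphi_2)/\zeta\big).$$
On $S$ we have $|\varphi_0-\varphi_2|\le\zeta$, so $\varphi=\varphi_0$ there. The gradient
$$\nabla\varphi=(1-\chi\omega')\nabla\varphi_2+\chi\omega'\nabla\varphi_0+\zeta\omega\nabla\chi$$
has dual norm at most $2+1$. □

**Lemma 10.** *There is a $C^2$ function $F\ge0$ such that $F+\varphi$ and $F-\varphi$ are convex on $X$, and $F=\lambda\ell/2$ at both endpoints of $S$.*

*Proof.* Let $\nu=\lambda/\ell$, and let $K$ bound $\|\nabla^2\varphi\|$ on $X$. Since $\partial_e^2\varphi=0$ on $S$, there is $\rho>0$ such that $|\partial_e^2\varphi|\le\nu/2$ at the points of $X$ within Euclidean distance $\rho$ of $S$. At these points, for $v=v_1e+v_\perp$,
$$|v^\top\nabla^2\varphi\,v|\le\tfrac\nu2v_1^2+2K|v_1|\|v_\perp\|+K\|v_\perp\|^2\le\nu v_1^2+K'\|v_\perp\|^2,$$
where $K'=K+2K^2/\nu$.

Let $N(x)=(u^2/\ell^2+16\|z\|^2/\rho^2)^{1/2}$ and $P=(N-1)_+^3$. The function $P$ is convex and $C^2$. It vanishes on $S$, and its Hessian is positive definite wherever $N>1$. The ellipsoid $\{N\le1\}$ lies within $\rho/4$ of $S$. By compactness, there is $\mu>0$ with $\nabla^2P\succeq\mu I$ at all points of $X$ at distance at least $\rho$ from $S$. Hence
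$$F=\tfrac\nu2u^2+\tfrac{K'}2\|z\|^2+\tfrac K\mu P$$
satisfies $\nabla^2F\succeq\pm\nabla^2\varphi$ on $X$. At the endpoints of $S$ it equals $\nu\ell^2/2=\lambda\ell/2$. □

*Proof of Theorem 2.* Put $t=12\varepsilon/V$ and $f_\pm=t(F\pm\varphi)$. Evaluating at the endpoints of $S$ gives $f_\pm^*\le-t\lambda\ell/2$. Since $f_++f_-\ge0$, the two suboptimalities at any point sum to at least $t\lambda\ell\ge tV/4=3\varepsilon$. So no point is $\varepsilon$-optimal for both.

Let $n(x)=\nabla\varphi(x)/\|\nabla\varphi(x)\|_{x,*}$, with $n(x)=0$ where the gradient vanishes. The oracle returns $\nabla f_\pm(x)+Zn(x)/2$, where $Z$ is standard normal. Since $\nabla f_\pm=O(\varepsilon)$ uniformly, (1) holds for small $\varepsilon$. The KL divergence of one answer is
$$\frac{(2t\|\nabla\varphi(x)\|_{x,*})^2}{2\cdot(1/4)}\le72t^2.$$
Now (3) with $\pi=1/4$ gives $T\ge1/(144t^2)=(V/(144\varepsilon))^2$. □

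## C Proof of Theorem 3

We follow the algorithm until it returns or produces its first inaccurate estimate. Steps 1–3 are deterministic statements about this part of the run. Norms and subgradients refer to the current coordinates.

During a trial, $[-3a,3a]^d\subset X$. The last claim of Lemma 1 therefore gives
$$\|f'(z)\|_\infty\le V/a\le\Delta_J\qquad\text{for }z\in[-2a,2a]^d. \tag{4}$$
Put $t_s=\sum_{l\ge s}r_l$. Since $t_s\le2r\le a\le1/8$, all segments of the trial lie in this smaller cube.

**Step 1: the cuts are safe.** Write $p=f'(y)$. We first show that
$$\|p\|_\infty\le\Delta_s\quad\text{on entering stage }s. \tag{5}$$
For $s=J$ this is (4). Let $U(v)$ be the true slope behind the last estimate in direction $v$ at stage $s$. Convexity gives $U(v)\ge\langle p,v\rangle$. If test (b) is passed, then $U(v)+U(-v)\le6\theta\Delta_s$. Hence
$$0\le U(v)-\langle p,v\rangle\le6\theta\Delta_s,\qquad\|\hat g-p\|_\infty\le7\theta\Delta_s. \tag{6}$$
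If there is no cut, then $\|p\|_\infty\le(1/4+7\theta)\Delta_s\le\Delta_s/2$. This proves (5).

Suppose there is a cut, so that $\|\hat g\|>\Delta_s/4$. Any $z\in E\cap X$ with $f(z)\le f(y)$ has $\langle p,z-y\rangle\le0$ and $\|z-y\|\le2$. Therefore
$$\langle\hat g,z\rangle\le a\sqrt d\,\|\hat g\|+14\sqrt d\,\theta\Delta_s\le\Big(\frac1{8d}+\frac{56}{160d}\Big)\|\hat g\|\le\frac{\|\hat g\|}{2d},$$
and the cut keeps $z$.

By (6), some direction has $U(v)\le-(1/4-13\theta)\Delta_s\le-\Delta_s/8$. The segment defining $U(v)$ begins at $y+r_sv$, so convexity gives $f(y+r_sv)\le f(y)-r_s\Delta_s/8$. Since $2^s/(s+1)^3\ge1/8$ for integers $s\ge0$,
$$f(y)-f^*\ge\eta:=r\Delta_0/64 .$$

The cuts in step 2 of the algorithm keep all of $E\cap X$, because $3a\sqrt d\le1/(2d)$. Thus *every cut keeps every $\eta$-optimal point of $E\cap X$*. In particular $x^*\in E$ at all times. With (5), this gives $f(y)-f^*\le2\sqrt d\,\Delta_s$ on entering stage $s$. A returned point is therefore $\varepsilon$-optimal.

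**Step 2: segments at level $j$ lie in $X_j$.** Let $s\le j<J$. The preceding segment in the same direction lies farther from $y$ and passed test (a). Its true slope is at most $(2+\theta)\Delta_{j+1}\le5\Delta_j$. By convexity, every point $y+tv$ of the level-$j$ segment satisfies
$$f(y+tv)-f^*\le2\sqrt d\,\Delta_s+5\Delta_jt\le3\sqrt d\,\Delta_j=\varepsilon_j .$$
For $j=J$ the same conclusion follows from (4).

**Step 3: few cuts follow the first estimate at level $j$.** This estimate is made on entering stage $j$ of some trial. If $j<J$, stage $j+1$ has been completed. Its last segments begin at the points $y\pm r_{j+1}e_i$ and have slopes at most $5\Delta_j$. As in Step 2, these $2d$ points lie in $X_j$. For $j=J$ this follows from (4).

Their convex hull contains a ball $Q$ of radius $r_{j+1}/\sqrt d$, and $Q\subset E\cap X_j$. By convexity, the set $x^*+(\eta/\varepsilon_j)(Q-x^*)$ lies in $E\cap X$ and consists of $\eta$-optimal points. By Step 1 it lies in every later ellipsoid. Comparing volumes, the number of later cuts is at most
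$$N_j=20d^2\ln\frac{\varepsilon_j\sqrt d}{\eta\,r_{j+1}}=20d^2\ln\frac{192\cdot2^jd}{r\,r_{j+1}}\le Cd^2(j+1)\ln(2d).$$
This bound does not depend on $\varepsilon$.

**Step 4: at least half of the draws are good.** Call $y$ *good* if, for every stage $s$ and every $v\in\{\pm e_i\}$,
$$|\langle f'(y),v\rangle|\le\Delta_s\quad\Longrightarrow\quad\langle f'(y+t_sv)-f'(y),v\rangle\le\theta\Delta_s .$$
Suppose $y$ is good. By (5), every true slope at stage $s$ in direction $v$ is at most $\langle p,v\rangle+\theta\Delta_s$. Accurate estimates then pass tests (a) and (b), and the trial is not abandoned.

Fix $s$, $v$ and the coordinates of $y$ orthogonal to $v$. The remaining coordinate $u=\langle y,v\rangle$ is uniform on $[-a,a]$. Let $H(u)$ be $\langle f',v\rangle$ along this line, clipped to $[-2\Delta_s,2\Delta_s]$. It is nondecreasing, and
$$\int_{-a}^a\big(H(u+t_s)-H(u)\big)\,du\le4\Delta_st_s .$$
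Where the implication fails, the integrand is at least $\theta\Delta_s$. So it fails with probability at most $2t_s/(a\theta)$. Since $\sum_st_s\le r\sum_l(l+1)^{-2}\le2r$, a union bound shows that $y$ is good with probability at least $1-8dr/(a\theta)=1/2$.

**Step 5: accounting.** A trial with a good $y$ ends in a cut, a return or an inaccurate estimate. So after the first trial that reaches level $j$, there are at most $N_j+1$ good draws. The expected number of trials reaching level $j$ is thus at most $2N_j+3$. Each makes at most $2d(j+1)$ estimates at this level. Define
$$n_j=2d(j+1)(2N_j+3),\qquad\delta_j=\frac1{40(j+1)^2n_j}. \tag{7}$$
Given the past, each level-$j$ estimate fails with probability at most $\delta_j$. The probability of any inaccurate estimate is therefore at most $\sum_jn_j\delta_j\le1/20$.

A level-$j$ estimate uses Lemma 1 with
$$\alpha=r_{j+1}\theta\Delta_j\ge\frac{\varepsilon_j}{Cd^6(j+1)^3}.$$
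By Step 2 its segment has $w(S)\le V(X_j)$. Also $n_j\ln(1/\delta_j)\le Cd^4(j+1)^3$. The expected number of queries in the part of the run we follow is at most
$$C\sum_{j=0}^Jd^4(j+1)^3\Big(1+d^{12}(j+1)^6\frac{V(X_j)^2}{\varepsilon_j^2}\Big).$$
Markov's inequality, with failure probability $1/20$, gives (2).

For the last claim, use $V(X_j)\le V$, $\sum_j(j+1)^94^{-j}<\infty$ and $(J+1)^4\le C2^J\le Cd^2V^2/\varepsilon^2$. Stop the algorithm if it exceeds the resulting budget. □

## D The examples and Proposition 5

Taking $x,y$ to be the endpoints of $S$ in Definition 2 shows that $V\le\sup_{x,y}\operatorname{dist}(x,y)$.

*Ridge.* Join $x=(x_1,x')$ by a segment to $(0,Rx'/\|x'\|)$, using any transverse direction if $x'=0$. At most a fraction $\rho/R$ of this segment is within $\rho$ of the axis. Its noise length is therefore at most $2GR+2M\rho$. The same bound holds for every chord in the hyperplane $x_1=0$. Three such segments connect any two points.

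*Web.* Let the grid be $\zeta+b\mathbb Z^d$ with $\zeta\in[-b/2,b/2]^d$. Given $x$, shrink it toward the origin, if necessary, until its norm is at most $R-b\sqrt d/2$. Then round its coordinates toward zero to obtain $x'\in b\mathbb Z^d$. The vertex $\zeta+x'$ lies in $X$, within $2b\sqrt d$ of $x$. Moving the coordinates of $x'$ to zero one at a time gives a path to $\zeta$ along grid edges. This path stays in $X$ and has length at most $\sqrt dR$. Hence $\operatorname{dist}(x,\zeta)\le\sqrt d\,(GR+2Mb)$.

*Islands.* Let $S$ be the chord through $(b/2)e_2$ parallel to $e_1$, so $|S|\ge\sqrt3R$. Suppose a path between $x,y\in S$ visits $k$ distinct balls and has length $L$ outside them. Immediately before first entering each ball, it travels at least $3b/8$ outside all of them. Thus $\|x-y\|\le L+kb/4\le5L/3$, and $w(S)\ge\frac35\sqrt3MR\ge MR$.

*Proof of Proposition 5.* Let $\gamma=2\varepsilon/R\le G/2$, and take
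$$f_\pm(x)=\pm\gamma x_1,\qquad g=\Big(\pm\gamma+\sqrt{m(x)^2-\gamma^2}\,Z\Big)e_1, \tag{8}$$
with $Z$ standard normal. These instances satisfy (1) and have no common $\varepsilon$-optimal point. An axis-preserving method queries only points where $m=M$. There the KL divergence is
$$\frac{2\gamma^2}{M^2-\gamma^2}\le\frac{11\varepsilon^2}{M^2R^2}.$$
Apply (3) with $\pi=1/4$. □

## E Proof of Theorem 6

**(a)** We use dual averaging with a logarithmic barrier, following Abernethy et al. (2008) and the local-norm viewpoint of Lu (2019). Let $\psi(x)=-\ln(1-\|x\|^2/R^2)$. The inequality $-\ln t\ge1-t$ gives
$$\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle\ge\frac{\|y-x\|^2}{R^2-\|x\|^2}. \tag{9}$$

Put $\lambda=W/\sqrt T$, $A_k=k(k+1)/2$ and
$$\Psi_k(x)=\sum_{i\le k}i\big(\langle g_i,x\rangle+\lambda\psi(x)\big).$$
Query the minimizer $x_k$ of $\Psi_{k-1}+\lambda k\psi$, and return $\bar x=\sum_kkx_k/A_T$. By (9),
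$$\min\Psi_k\ge\min\Psi_{k-1}+k\big(\langle g_k,x_k\rangle+\lambda\psi(x_k)\big)-\frac{k^2\|g_k\|^2(R^2-\|x_k\|^2)}{4\lambda A_k}.$$
The last fraction has expectation at most $W^2/(2\lambda)$. Let $F=f+\lambda\psi$. Summing over $k$ and using convexity gives
$$\mathbb EF(\bar x)-\min F\le\frac{TW^2}{2\lambda A_T}\le\frac{W^2}{\lambda T}.$$

The midpoint $z$ of $\bar x$ and $x^*$ satisfies $\psi(z)\le\psi(\bar x)+\ln2$. Hence
$$\min F\le F(z)\le F(\bar x)-\tfrac12(f(\bar x)-f^*)+\lambda\ln2 .$$
Together these give $\mathbb Ef(\bar x)-f^*\le(2+2\ln2)W/\sqrt T\le4W/\sqrt T$.

**(b)** We hide a direction behind a radial wall, in the spirit of Bubeck et al. (2019). Inside the wall we use the rarely informative oracle of Arjevani et al. (2023).

Let $u$ be uniform on the unit sphere of a $(d-1)$-dimensional subspace orthogonal to $c$. Then $c+Du\in X$. Put $z=x-c$ and $\beta=\rho/(4D)$, and define
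$$A(x)=-\frac{\langle u,z\rangle}D,\qquad P(x)=\frac4\rho\max\{\langle v,z\rangle:\|v\|\le1,\ \langle v,u\rangle\le\beta\}-2 .$$
Let $q(t)$ equal $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-1/2$ for $t\ge1$. Set
$$f_u=2\varepsilon\big(A+q(P-A)\big),\qquad f_0=2\varepsilon\,q\big(4\|z\|/\rho-2\big).$$
The function $f_u$ is convex. It has subgradients
$$f_u'=2\varepsilon\big[(1-q'(P-A))\nabla A+q'(P-A)P'\big],$$
of norm at most $8\varepsilon/\rho\le G/2$. At $c+Du$ we have $A=P=-1$, so $f_u^*\le-2\varepsilon$.

Call $x$ *typical* if $|\langle u,z\rangle|\le\beta\|z\|$. At such a point $P=4\|z\|/\rho-2$. We choose $P'=4z/(\rho\|z\|)$, or $P'=0$ if $z=0$. There are two cases.

- If $\|z\|>\rho$, then $P\ge1$ and $P-A\ge1$. Hence $f_u(x)>0$ and $f_u'(x)=\nabla f_0(x)$.
- If $\|z\|\le\rho$, then $|A|\le\beta\rho/D\le1/4$, so $f_u(x)\ge-\varepsilon/2$. Since $q'$ is 1-Lipschitz, $\|f_u'(x)-\nabla f_0(x)\|\le2\varepsilon(1/D+4|A|/\rho)\le4\varepsilon/D$.

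In particular, no typical point is $\varepsilon$-optimal.

At other points the oracle returns $f_u'(x)$. At typical points it returns
$$\nabla f_0(x)+\frac\xi p\big(f_u'(x)-\nabla f_0(x)\big),\qquad\xi\sim\text{Bernoulli}(p),\quad p=\frac{32\varepsilon^2}{M^2D^2}\le\frac18 .$$
The oracle is unbiased. Its second moment is at most $G^2/4+M^2/2$ where $\|z\|\le\rho$, and at most $G^2/4$ elsewhere. So (1) holds.

Run the algorithm with exact answers $\nabla f_0$. Its $T$ queries and its output are then independent of $u$. By the spherical cap bound (Ball, 1997), each fails to be typical with probability at most
$$2e^{-(d-1)\beta^2/2}\le\frac{2\varepsilon^2}{M^2D^2}.$$
If all are typical and every $\xi$ is zero, the real run coincides with this one and fails. Since $MD/\varepsilon\ge16$, for $T\le M^2D^2/(64\varepsilon^2)$ the average success probability is at most
$$Tp+\frac{2(T+1)\varepsilon^2}{M^2D^2}\le\frac12+\frac1{32}+\frac1{128}<\frac34 .$$

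**(c)** The upper bound follows from (a) and Markov's inequality. For the lower bound, let $c$ attain $W$, and put $D=\sqrt{R^2-\|c\|^2}$. Some point within $h$ of $c$ has norm at most $R-h$. By regularity $W\ge m(c)h/2$, so $D\ge h/2$. Apply (b) with $\rho=h/2$ and $M=\max\{G,m(c)/2\}$, noting that $W/2\le MD\le W$. □

## F Proof of Theorem 7

**(a)** Take an $(h/2)$-net of $X$ with $n\le(5R/h)^d$ points. At each net point $z$, apply the median of means to $C\kappa\ln(10n)$ samples of $\|g\|^2$. With probability at least $9/10$, all resulting estimates satisfy $\frac12m(z)^2\le\tilde m(z)^2\le\frac32m(z)^2$.

Let $\hat m(x)$ be three times the average of the $\tilde m(z)$, with weights proportional to $(h-\|x-z\|)_+$. It is continuous, and regularity gives $m\le\hat m\le8m$. So the oracle satisfies (1) for $\hat m$, whose modulus lies in $[V,8V]$. Apply Theorem 3 with fresh samples. The total failure probability is at most $1/5$.

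**(b)** Let $b=GR/M$, and draw $\zeta$ uniformly from $[-b/2,b/2]^d$. Let $s_\zeta(x)$ be the Euclidean distance from $x$ to the edges of the grid $\zeta+b\mathbb Z^d$. Put
$$m_\zeta(x)=\min\{M,\ G\,2^{s_\zeta(x)/h}\}.$$
This landscape is $h$-regular, and Example 3 gives $V\le6\sqrt d\,GR$. Use the instances (8), which satisfy the moment assumptions with $\kappa=3$.

For a fixed $x$, the event $m_\zeta(x)<M$ requires $d-1$ coordinates of $x-\zeta$ to lie within $h\log_2(M/G)$ of $b\mathbb Z$. Its probability is at most
$$p=d\Big(\frac{2h\log_2(M/G)}b\Big)^{d-1}.$$
Couple the first $T$ queries with a run on the constant landscape $M$, which is independent of $\zeta$. The two runs differ with probability at most $Tp$. If $T\le1/(8p)$, the algorithm therefore succeeds on both constant-landscape instances with probability at least $5/8$. Then (3) with $\pi=1/8$ gives $T\ge M^2R^2/(88\varepsilon^2)$. □

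## G Proof of Theorem 8

The instances in Appendix B satisfy the new conditions for small $\varepsilon$, which gives the lower bound. For the upper bound we replace the two claims of Lemma 1. The second becomes $\langle f'(x),v\rangle\le2BR$, so we define $J$ with $2BR$ in place of $V$.

For the first, choose $t<t'$ and a path of noise length at most $2(t'-t)w(S)\le2V$. Choose $h,\mu>0$ such that $\Sigma\succeq\mu^2I$, and $\|v\|_x\le2\|v\|_y$ whenever $\|x-y\|\le h$. Split the path into arcs of Euclidean length at most $h$, and replace each by its chord. This multiplies the noise length by at most 4. The new path has noise length $\Lambda\le8(t'-t)w(S)$ and at most $k=\lceil2V/(\mu h)\rceil$ straight pieces.

Subdivide it into at most $N+k$ straight steps $v_l$, each of noise length at most $\Lambda/N$. On each step, query a point minimizing $\|v_l\|_x$. Add up the values $\langle g,v_l\rangle$. The variance of this sum is at most $\Lambda^2/N$.

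On each straight piece, the directional subgradient is monotone and lies in $[-B,B]$. The error of its Riemann sum is thus at most $2B$ times the longest step. The total bias is at most $2kB\Lambda/(N\mu)$.

Divide by $t'-t$, choose $N$ so that the bias and the standard deviation are each at most $\alpha/4$, and take medians. Accuracy $\alpha$ with confidence $1-\delta$ then costs
$$C\Big[\frac{w(S)^2}{\alpha^2}+K\Big(1+\frac{w(S)}\alpha\Big)\Big]\ln\frac1\delta$$
queries, where $K$ depends only on $\Sigma$ and $B$. The rest of Appendix C is unchanged. In Step 5, the terms involving $K$ sum to $O(1/\varepsilon)$ as $\varepsilon\to0$. Hence $T(\varepsilon)\le Cd^{16}V^2/\varepsilon^2+O(1/\varepsilon)$. □
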